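# Smallest Bisimilar Interval MDPs: Separating the Competitive Bisimulations and the Complexity of Minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation quotients of interval MDPs are meant to be the smallest models with a given behaviour. We ask whether they are, and what it costs to find a smallest model. We consider closed intervals that are resolved anew in every step, and the three bisimulations of Hashemi, Hatefi and Krčál. First, we show that the bisimulations for control synthesis and for parameter synthesis, which were claimed to coincide, are different. The latter can have an exponentially smaller quotient, and yet it preserves PCTL for both purposes. Deciding it is coNP-complete. We compute it in time $f!$ times a polynomial, where $f$ is the branching. Under the Exponential Time Hypothesis, $f!$ cannot be replaced by $2^{o(f\log f)}$. Second, we show that minimising the number of transitions is $\Sigma_2^p$-complete for the cooperative and the parameter-synthesis bisimulation, whereas it is polynomial for control synthesis.

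## 1 Introduction

Interval Markov decision processes (IMDPs) [7] model systems whose transition probabilities are known only up to lower and upper bounds. In each step a *scheduler* selects a transition, and then *nature* selects a distribution within its bounds. In verification the two players cooperate. In control synthesis we seek a scheduler that is good against every nature, and in parameter synthesis a nature that is good against every scheduler.

Hashemi, Hatefi and Krčál [1] defined a bisimulation for each reading. We write them as $\sim_\forall$, $\sim_\sigma$ and $\sim_\pi$, respectively. Their Theorem 4 states that $\sim_\sigma$ and $\sim_\pi$ coincide, so they give a single algorithm for both. The purpose of these relations is to obtain the smallest model with the same behaviour. We study whether this purpose is achieved, counting both states and transitions.

**Our contribution.** As regards states, we show that [1, Theorem 4] is false. The relation $\sim_\pi$ always contains $\sim_\sigma$, and its quotient can be exponentially smaller. Nevertheless, it preserves PCTL for control synthesis too. It is also the coarsest label-respecting aggregation that is exact for robust discounted control with all state rewards constant on its classes. We then determine its complexity, including the dependence on the *branching* $f$, the largest number of successors of one transition.

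As regards transitions, a smallest model may need intervals that occur nowhere in the given one. We show that finding it is $\Sigma_2^p$-complete for $\sim_\forall$ and $\sim_\pi$.

In the following summary, new results are in bold, polynomial factors are omitted, and ETH is the Exponential Time Hypothesis.

| | deciding bisimilarity | dependence on $f$ | minimising transitions |
|---|---|---|---|
| $\sim_\sigma$ | in P [3] | none | in P (essentially [1, 3]) |
| $\sim_\forall$ | coNP-complete [2] | $2^{O(f)}$ [1] | **$\Sigma_2^p$-complete** |
| $\sim_\pi$ | **coNP-complete** | **$f!$, and not $2^{o(f\log f)}$ under ETH** | **$\Sigma_2^p$-complete** |

**Example 1.1.** Let $\ell$ and $r$ be absorbing states with different labels. We describe a transition to these states by the interval for the probability of $r$. State $s$ has two transitions, $[0,0.6]$ and $[0.4,1]$. An equally labelled state $t$ has only $[0.4,0.6]$.

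Whichever two probabilities nature fixes in $s$, the segment between them meets $[0.4,0.6]$, so nature in $t$ can answer with a point of this segment. Conversely, any probability that nature fixes in $t$ is available in both transitions of $s$. Hence $s\sim_\pi t$.

On the other hand, every mixture of the transitions of $s$ is an interval of length $0.6$. None fits into $[0.4,0.6]$, so $s\not\sim_\sigma t$.

**Example 1.2.** Take a graph whose vertices are differently labelled absorbing states. Add a state that has, for each edge, a transition tossing a fair coin between its endpoints. None of these transitions can be deleted. Under $\sim_\forall$, however, all coins involving a vertex $i$ can be replaced by one transition, with $[\frac12,\frac12]$ for $i$ and $[0,\frac12]$ for each neighbour. For triangle-free graphs, the smallest model corresponds to a minimum vertex cover.

**Related work.** Deciding $\sim_\forall$ was shown coNP-complete in [2]. A polynomial algorithm for the competitive bisimulation was given in [3]. By our results it cannot compute $\sim_\pi$ unless P = NP. Reduction by $\sim_\sigma$ remains sound for both competitive readings.

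For probabilistic automata, quotients with the fewest states and transitions were studied by Eisentraut et al. [4]. Kiefer and Tang [15] minimise the states of a Markov chain under small perturbations. Suilen and Pérez [14] recently showed that the robust discounted value for any one reward function is computable in polynomial time. We know of no earlier study of transition minimisation for IMDPs.

The closest precedent for our separation is due to de Alfaro, Majumdar, Raman and Stoelinga [5]. For concurrent games, they distinguish an *a posteriori* bisimulation, which matches moves, from a coarser *a priori* bisimulation, which matches one-step values. Section 3 shows that $\sim_\pi$, though defined by matching moves, is of the second kind. Its convex-geometric core, Proposition 1, is known in the theory of exhausters [6]. Our lower bounds start from results of Lokshtanov, Marx and Saurabh [10] and of Umans [11, 12].

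**Structure of the paper.** Section 2 fixes notation. Section 3 compares the competitive bisimulations, and Section 4 determines the complexity of $\sim_\pi$. Section 5 treats transitions. Section 6 exhibits the exponential gap on a sensor network.

## 2 Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$, $\mathbf 1_x$ for a unit vector, and $[k]$ for $\{1,\dots,k\}$.

### 2.1 Interval Markov Decision Processes

An *interval polytope* over $X$ is a non-empty set $P=\{\mu\in\Delta(X)\mid l\le\mu\le u\}$ with $l,u\in[0,1]^X$. Its support function is $h_P(v)=\max_{\mu\in P}\mu\cdot v$. We use two standard facts.

* Merging coordinates, by adding their probabilities, maps an interval polytope onto the interval polytope with the added bounds (capped at 1) [1].
* For each ordering $\tau$ of $X$, a single vertex $p_{P,\tau}$ attains $h_P(v)$ for all $v$ that are non-increasing along $\tau$. It is found by starting from $l$ and filling the coordinates greedily in the order $\tau$ [7].

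**Definition 1.** An *IMDP* $\mathfrak M$ consists of finite sets $S$ of states and $A$ of actions, a labelling of states by atomic propositions, and an interval polytope $\mathcal E^{s,a}$ over $S$ for each $s\in S$ and $a\in A$.

The *transitions* of $s$ are its distinct polytopes. Action names play no role, and a state with fewer than $|A|$ transitions repeats one of them. The *branching* $f$ is the largest number of non-zero upper bounds in a transition. Inputs to algorithms have rational bounds written in binary, and $|\mathfrak M|$ is their size.

A *scheduler* maps each finite path to a distribution over actions. A *nature* maps each finite path ending in $s$, together with an action $a$, to an element of $\mathcal E^{s,a}$. The two competitive one-step operators on $\mathbb R^S$ are

$$(Gv)(s)=\min_{a}\max_{\mu\in\mathcal E^{s,a}}\mu\cdot v,\qquad \widetilde Gv=-G(-v).$$

### 2.2 Probabilistic Computation Tree Logic (PCTL)

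State formulas are Boolean combinations of atomic propositions and formulas $\mathsf P_{\bowtie p}(\psi)$. Here ${\bowtie}\in\{\le,<,\ge,>\}$, and $\psi$ is $\mathsf X\varphi$, $\varphi_1\mathsf U^{\le k}\varphi_2$ or $\varphi_1\mathsf U\varphi_2$.

Under $\models_\sigma$, the formula $\mathsf P_{\bowtie p}(\psi)$ holds if some scheduler makes the probability of $\psi$ satisfy $\bowtie p$ against every nature. Under $\models_\pi$, it holds if some nature does so against every scheduler.

Letting nature choose among vertices turns an IMDP into a finite turn-based stochastic game. We use the following standard consequences (see [7, 8]). If one player maximises the probability of $\psi$ and the other minimises it, both have optimal strategies. The value is obtained from the indicator vector of the target by iterating $\widetilde G$ if the scheduler maximises, and $G$ if it minimises. For until formulas, the entries of states satisfying $\varphi_2\vee\neg\varphi_1$ stay fixed. For unbounded until, one takes the limit.

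### 2.3 Bisimulations

We restate Definitions 3–5 of [1] in terms of polytopes.

**Definition 2.** Two finite non-empty families $\mathcal P=(P_a)$ and $\mathcal Q=(Q_b)$ of interval polytopes over $X$ are

* *$\forall$-equivalent* if $\operatorname{conv}\bigcup_aP_a=\operatorname{conv}\bigcup_bQ_b$;
* *$\sigma$-equivalent* if for each distribution $\rho$ there is a distribution $\rho'$ with $\sum_b\rho'_bQ_b\subseteq\sum_a\rho_aP_a$, and symmetrically;
* *$\pi$-equivalent* if for each selection of points $\mu_a\in P_a$ there is a selection of points $\nu_b\in Q_b$ with $\operatorname{conv}\{\nu_b\}\subseteq\operatorname{conv}\{\mu_a\}$, and symmetrically.

For an equivalence $R$ on $S$, let $\mathcal P^s_R$ be the family over $S/R$ obtained from $(\mathcal E^{s,a})_a$ by merging each class.

**Definition 3.** Let $*\in\{\forall,\sigma,\pi\}$. An equivalence $R$ is a *$*$-bisimulation* if, whenever $s\,R\,t$, the states have the same labels and $\mathcal P^s_R$ is $*$-equivalent to $\mathcal P^t_R$. The union of all $*$-bisimulations is $\sim_*$.

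The notions of Definition 2 are transitive and survive the merging of coordinates. Hence $\sim_*$ is itself a $*$-bisimulation, and partition refinement computes it.

## 3 Two Competitive Bisimulations

Define the *envelope* of a family by $G_{\mathcal P}=\min_ah_{P_a}$. Call a vector *$R$-invariant* if it is constant on each class of $R$.

**Proposition 1.** *Two families are $\pi$-equivalent if and only if their envelopes are equal. Hence a label-respecting equivalence $R$ is a $\pi$-bisimulation if and only if $G$ (equivalently $\widetilde G$) maps $R$-invariant vectors to $R$-invariant vectors.*

*Proof.* We show that every selection from $\mathcal P$ can be answered in $\mathcal Q$ exactly when $G_{\mathcal P}\le G_{\mathcal Q}$.

Suppose that every selection can be answered. Given $v$, select points $\mu_a$ attaining $h_{P_a}(v)$. Each answer $\nu_b$ lies in their convex hull, so $h_{Q_b}(v)\ge\nu_b\cdot v\ge G_{\mathcal P}(v)$.

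Conversely, if a selection has no answer, then some $Q_b$ is disjoint from $\operatorname{conv}\{\mu_a\}$. Strict separation gives $v$ with $h_{Q_b}(v)<\min_a\mu_a\cdot v\le G_{\mathcal P}(v)$. ∎

**Theorem 1.** *In every IMDP we have ${\sim_\sigma}\subseteq{\sim_\pi}$. The inclusion can be strict, already with two actions and $f=2$. If $s\sim_\pi t$, then $s$ and $t$ satisfy the same PCTL formulas under $\models_\sigma$, and also under $\models_\pi$.*

*Proof.* Let $\mathcal P$ and $\mathcal Q$ be $\sigma$-equivalent. Given $v$, choose $a$ with $h_{P_a}(v)=G_{\mathcal P}(v)$. Some mixture $\sum_b\rho'_bQ_b$ lies in $P_a$, so
$$G_{\mathcal Q}(v)\le\sum_b\rho'_bh_{Q_b}(v)\le G_{\mathcal P}(v).$$
Symmetry and Proposition 1 give the inclusion. Example 1.1 shows that it can be strict.

For preservation we use induction on formulas. Consider $\mathsf P_{\bowtie p}(\psi)$, where the state subformulas of $\psi$ define unions of $\sim_\pi$-classes. By Proposition 1, all iterates described in Section 2.2 are $\sim_\pi$-invariant, and so are both game values of $\psi$. Both players have optimal strategies. So in either semantics the formula holds exactly when the appropriate one of these values satisfies $\bowtie p$. ∎

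Example 1.1 also shows where the argument of [1, Proposition 2] fails. That argument needs a selection in $s$ whose convex hull avoids the polytope of $t$, and here there is none.

Next we show that $\sim_\pi$ is the natural aggregation for robust control. For a state reward $r\in\mathbb R^S$ and a discount $\gamma\in(0,1)$, the robust discounted value $V_r$ is the unique solution of $V=r+\gamma\widetilde GV$ [9].

**Theorem 2.** *Fix any $\gamma\in(0,1)$. A label-respecting equivalence $R$ is a $\pi$-bisimulation if and only if $V_r$ is $R$-invariant for every $R$-invariant reward $r$.*

*Proof.* The "only if" part follows from value iteration and Proposition 1.

For the "if" part, fix a representative of each class. Let $\Lambda$ be the linear map that copies the entry of each representative to its whole class. Given an $R$-invariant $v$, put $r=v-\gamma\Lambda\widetilde Gv$. Then $r$ is $R$-invariant, and hence so is $V_r$.

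Applying $\Lambda$ to the equation of $V_r$ shows that $V_r$ is a fixed point of the contraction $w\mapsto r+\gamma\Lambda\widetilde Gw$. So is $v$. Thus $V_r=v$, and $\widetilde Gv=(v-r)/\gamma$ is $R$-invariant. ∎

## 4 Algorithms and Lower Bounds for the Quotient

We first state the results. The lower bound covers every relation between $\sim_\pi$ and PCTL equivalence.

**Theorem 3.** *The relation $\sim_\pi$ can be computed in time $f!\cdot|\mathfrak M|^{O(1)}$. Deciding $s\sim_\pi t$ is in coNP.*

**Theorem 4.** *Let $\approx$ assign to each IMDP a relation that contains $\sim_\pi$ and preserves PCTL under $\models_\sigma$ or under $\models_\pi$. Deciding $s\approx t$ is coNP-hard. Unless ETH fails, it cannot be done in time $2^{o(f\log f)}\cdot|\mathfrak M|^{O(1)}$. Both claims hold even if each transition has at most two intervals of positive length.*

### 4.1 Computing $\sim_\pi$

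As in [1], we start with equality of labels and refine the current equivalence $R$ until it is stable. By Proposition 1, two related states must be separated exactly when some transition $Q$ of one of them and the family $\mathcal P$ of the other, both taken over $S/R$, admit a vector $v$ with

$$h_Q(v)<h_P(v)\quad\text{for all }P\in\mathcal P.\tag{1}$$

The following procedure tests this condition.

> **Violate**$(Q,\mathcal P)$
> 1. Let $X$ be the set of classes to which some $\mu\in Q$ gives positive probability.
> 2. Let $\mathcal P_X$ consist of those $P\in\mathcal P$ whose distributions are all supported in $X$.
> 3. For each ordering $\tau$ of $X$, test whether some $w\in\mathbb R^X$ is non-increasing along $\tau$ and satisfies $(p_{P,\tau}-p_{Q,\tau})\cdot w\ge1$ for all $P\in\mathcal P_X$.
> 4. Return true if one of the tests succeeds.

**Proposition 2.** *Violate returns true if and only if (1) has a solution.*

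*Proof.* If $v$ solves (1), restrict it to $X$, choose $\tau$ by sorting it, and scale it up. It then passes the test for $\tau$.

Conversely, let $w$ pass a test. Extend it by a constant $M$ outside $X$. The values of $h_Q$ and of $h_P$ for $P\in\mathcal P_X$ do not depend on $M$. Every other $P$ contains a distribution with positive mass outside $X$, so $h_P$ tends to infinity with $M$. Thus (1) holds for large $M$. ∎

**Complexity.** We have $|X|\le f$, so each call solves at most $f!$ linear programs of polynomial size. There are at most $|S|$ refinement rounds with polynomially many calls each. This gives the running time in Theorem 3.

A certificate for $s\not\sim_\pi t$ is a sequence of at most $|S|$ rational vectors. Each vector $v$ must be invariant for the current partition, which is then split according to the entries of $Gv$. At the end, $s$ and $t$ must be separated.

By Proposition 1, such splits never separate bisimilar states. Conversely, if the partition is not yet a bisimulation, then (1) has a solution. After fixing the order of its entries, (1) is a system of linear inequalities, so it has a solution of polynomial size. This completes the proof of Theorem 3.

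### 4.2 The factorial lower bound

A *kinked inequality* over $X$ has the form
$$c\cdot v+d\,|v_i-v_j|>0,$$
where $c\in\mathbb Q^X$ has entry sum $0$, $d\ge0$ is rational, $(c,d)\ne0$ and $i\neq j$. Let $q$ be the uniform distribution on $X$.

**Proposition 3.** *For each kinked inequality one can compute in polynomial time an interval polytope $P$ over $X$, with at most two intervals of positive length, such that the inequality is equivalent to $h_P(v)>q\cdot v$.*

*Proof.* Put $\delta=1/\big(|X|(\|c\|_\infty+d)\big)$ and
$$P=\{q+\delta c+\delta\theta(\mathbf 1_i-\mathbf 1_j)\mid -d\le\theta\le d\}.$$
This is a segment of distributions along which only coordinates $i$ and $j$ vary, so it is an interval polytope. Moreover, $h_P(v)-q\cdot v=\delta(c\cdot v+d|v_i-v_j|)$. ∎

The problem *$k\times k$ Clique* takes a graph on $[k]\times[k]$. It asks for $a_1,\dots,a_k\in[k]$ such that the vertices $(i,a_i)$ are pairwise adjacent. It is NP-hard, since it expresses 3-colourability of a $k$-vertex graph. Unless ETH fails, it has no $2^{o(k\log k)}$-time algorithm [10].

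Given such a graph, put $\varepsilon=1/(24k^2)$. Introduce real variables $x_i,y_i$ for $i\in[k]$ and $m_\alpha$ for $\alpha\in\{1,\frac32,2,\dots,k\}$. The $m_\alpha$ serve as marks on a ruler, $x_i$ stands for $a_i$, and $y_i$ stands for $a_i^2$. Storing the square lets us express $a_j\ne b$ linearly, so that one absolute value suffices to forbid a pair of vertices. For all $\alpha$ and $i$ we require

$$\alpha-\varepsilon<m_\alpha<\alpha+\varepsilon,\qquad 1-\varepsilon<x_i<k+\varepsilon,\tag{2}$$
$$|x_i-m_{a+1/2}|>\tfrac12-\varepsilon\qquad(a\in[k-1]),\tag{3}$$
$$y_i<a^2+\varepsilon+k^2|x_i-m_a|\qquad(a\in[k]).\tag{4}$$

For all non-adjacent $(i,a)$ and $(j,b)$ with $i\ne j$ we also require

$$|x_i-m_a|+y_j-2bx_j+b^2>\tfrac12.\tag{5}$$

**Proposition 4.** *The system (2)–(5) is solvable if and only if the graph has the required clique. In that case it has a solution in $\frac12\mathbb Z\cap[0,k^2]$.*

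*Proof.* Given a clique, put $m_\alpha=\alpha$, $x_i=a_i$ and $y_i=a_i^2$. Conditions (2) and (3) are immediate. Condition (4) is clear for $a=a_i$, and otherwise its right side exceeds $k^2$. The left side of (5) is $|a_i-a|+(a_j-b)^2$, which is at least $1$ for a non-adjacent pair.

Conversely, take a solution. By (2) and (3), $x_i$ avoids all intervals $[a+2\varepsilon,a+1-2\varepsilon]$. So $|x_i-a_i|<2\varepsilon$ for some $a_i\in[k]$, and therefore $|x_i-m_{a_i}|<3\varepsilon$. Now (4) gives $y_j<a_j^2+4k^2\varepsilon$ for all $j$. For $a=a_i$ and $b=a_j$, the left side of (5) is thus less than
$$3\varepsilon+4k^2\varepsilon+4k\varepsilon\le11k^2\varepsilon<\tfrac12 .$$
Hence $(i,a_i)$ and $(j,a_j)$ are adjacent whenever $i\ne j$. ∎

*Proof of Theorem 4.* Let $X$ consist of the variables and two further elements $\mathsf{zero}$ and $\mathsf{one}$, so that $|X|=4k+1$. Replace each variable $z$ by $v_z-v_{\mathsf{zero}}$, multiply each constant term by $v_{\mathsf{one}}-v_{\mathsf{zero}}$, and add the inequality $v_{\mathsf{one}}-v_{\mathsf{zero}}>0$. This gives a system of kinked inequalities that is solvable exactly when (2)–(5) is.

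Let $D$ be least with $2^D>2k^2$. We build an IMDP as follows.

* State $s$ has one transition for each inequality, given by Proposition 3.
* State $t$ has the same transitions and also $\{q\}$.
* Each $z\in X$ moves to the absorbing state $(z,j)$ with probability $2^j/(2^D-1)$, for $0\le j<D$.

The states $s$ and $t$ are unlabelled, and every other state has its own proposition. The model has size $k^{O(1)}$ and branching $f=4k+1$.

If there is no clique, the envelope of $s$ is at most $q\cdot v$ everywhere. So $s$ and $t$ have the same envelope, which gives $s\sim_\pi t$ and $s\approx t$.

If there is a clique, take the half-integral solution $v$ with $v_{\mathsf{zero}}=0$ and $v_{\mathsf{one}}=1$. Let $\varphi$ define the set of those $(z,j)$ for which bit $j$ of $2v_z$ is set, and let $\psi=\mathit{true}\,\mathsf U\,\varphi$. From $z$, the probability of $\psi$ is $\kappa v_z$ with $\kappa=2/(2^D-1)$.

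Put $p=\kappa\,q\cdot v$. In $t$ the scheduler can enforce probability exactly $p$. In $s$ nature can exceed $p$ after every action. Hence $\mathsf P_{\le p}(\psi)$ separates the states under $\models_\sigma$, and $\mathsf P_{>p}(\psi)$ separates them under $\models_\pi$. So $s\not\approx t$, and both lower bounds follow. ∎

## 5 Minimising the Number of Transitions

Two IMDPs are *$*$-bisimilar* if, in their disjoint union, each state of either model is related by $\sim_*$ to a state of the other. The problem $\mathrm{Min}_*$ takes $\mathfrak M$ and a number $k$. It asks whether some $*$-bisimilar IMDP has at most $k$ transitions in total. The new model may have arbitrary branching and real bounds.

**Theorem 5.** *The problems $\mathrm{Min}_\forall$ and $\mathrm{Min}_\pi$ are $\Sigma_2^p$-complete, and $\mathrm{Min}_\sigma$ is in P. Moreover, $\mathrm{Min}_\forall$ is NP-hard already when the input is an ordinary MDP with $f=2$.*

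Define the *$*$-rank* of a family as the least size of a $*$-equivalent family of interval polytopes over the same set. The problem then splits over the classes.

**Proposition 5.** *The least number of transitions of a model $*$-bisimilar to $\mathfrak M$ is the sum of the $*$-ranks of $\mathcal P^s_{\sim_*}$, with one $s$ from each class. It is attained on the state set $S/{\sim_*}$.*

*Proof.* Let $\mathfrak M'$ be $*$-bisimilar to $\mathfrak M$. Bisimilarity on the union restricts to $\sim_*$ on $S$, so its classes correspond to those of $\mathfrak M$. The class of $s$ contains a state of $\mathfrak M'$. After merging coordinates, the transitions of that state form a family of interval polytopes equivalent to $\mathcal P^s_{\sim_*}$. This gives the lower bound.

Conversely, equip each class with its label and a smallest equivalent family. Joining each class of $\mathfrak M$ with the corresponding new state gives a bisimulation. ∎

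For hardness we use the following result [11, 12]. Let $\operatorname{dnf}(\phi)$ be the least number of terms in a DNF equivalent to $\phi$. Given a DNF $\phi$ and a number $k$, deciding $\operatorname{dnf}(\phi)\le k$ is $\Sigma_2^p$-complete.

Below, $\phi$ has $m\ge1$ satisfiable terms and $n\ge1$ variables, and $F\subseteq\{0,1\}^n$ is its set of satisfying assignments. We construct families whose rank is exactly $\operatorname{dnf}(\phi)$.

### 5.1 Cooperative resolution of non-determinism

A term is a face of the cube, which is easily written as an interval polytope. However, interval polytopes can also bound the sum of the coordinates, which makes them stronger than terms. We remove this advantage by adding a few heavily weighted free coordinates.

**Proposition 6.** *From $\phi$ one can compute in polynomial time a family of $\forall$-rank $\operatorname{dnf}(\phi)$.*

*Proof.* Let $r$ be least with $2^r>m$, and put $W=n2^r$. For $(x,z)\in[0,1]^n\times[0,1]^r$ let
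$$\omega(x,z)=\sum_{i=1}^nx_i+n\sum_{j=0}^{r-1}2^jz_j\in[0,W].$$
Identify $(x,z)$ with the distribution whose entries are $x_i/W$, $n2^jz_j/W$ and $1-\omega(x,z)/W$. Interval constraints then become bounds on the coordinates of $(x,z)$ and on $\omega$.

To each term assign the product of its face of $[0,1]^n$ with $[0,1]^r$. The convex hull of these interval polytopes is $K=\operatorname{conv}(F)\times[0,1]^r$. It depends only on $F$, so the rank is at most $\operatorname{dnf}(\phi)\le m$.

Now let $\mathcal Q$ be a family of at most $m$ interval polytopes with convex hull $K$. The vertices of $K$ are the points of $F\times\{0,1\}^r$, and each lies in a member of $\mathcal Q$. Call $Q\in\mathcal Q$ *wide* if it contains vertices $(x,z)$ and $(x',z')$ of $K$ with $z\ne z'$. For such $Q$, let $T_Q$ be the smallest subcube of $\{0,1\}^n$ containing the $x$-parts of all vertices of $K$ in $Q$.

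We claim that $T_Q\subseteq F$. Assume $\omega(0,z)<\omega(0,z')$ and put $\zeta=\omega(0,z)+n$. Then
$$\omega(y,z)\le\zeta\le\omega(y,z')\quad\text{for every }y\in\{0,1\}^n .$$
In particular, $\zeta$ lies between the values $\omega(x,z)$ and $\omega(x',z')$, which are attained on $Q$. Given $y\in T_Q$, choose $z''$ on the segment from $z$ to $z'$ with $\omega(y,z'')=\zeta$. Each coordinate of $(y,z'')$ also lies between values attained on $Q$. Hence $(y,z'')\in Q\subseteq K$. Thus $y\in\operatorname{conv}F$, and so $y\in F$.

A member that is not wide contains vertices of $K$ for at most one $z$. Since $2^r>m$, there is a $z$ for which all of $F\times\{z\}$ is covered by wide members. Their subcubes form a DNF for $F$ with at most $|\mathcal Q|$ terms. ∎

**Proposition 7.** *For a triangle-free graph with at least one edge, the family of points $p_{ij}=(\mathbf 1_i+\mathbf 1_j)/2$, one for each edge $ij$, has $\forall$-rank equal to the minimum size of a vertex cover.*

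*Proof.* Example 1.2 turns a vertex cover into an equivalent family of the same size.

Conversely, each given point is a vertex of the convex hull, so it lies in a member of any equivalent family. Suppose that one member contains $p_{ij}$ and $p_{kl}$ for disjoint edges. Being an interval polytope, it also contains $p_{ik}$ and $p_{jk}$. These lie in the convex hull only if $ik$ and $jk$ are edges, which gives a triangle. So the edges covered by one member meet pairwise. As there are no triangles, they share a vertex. These vertices form a cover. ∎

### 5.2 Competitive resolution of non-determinism

For $\sim_\pi$, we encode assignments by the signs of the vector $v$.

**Proposition 8.** *From $\phi$ one can compute in polynomial time a family of $\pi$-rank $\operatorname{dnf}(\phi)$.*

*Proof.* Adding one fresh positive literal to all terms does not change $\operatorname{dnf}(\phi)$. So we may assume that the all-zero assignment is not in $F$.

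Let $X=\{0,1,\dots,n\}$, $q_0=\frac12$, and $q_i=\frac1{2n}$ for $i\in[n]$. For a term $T$, the polytope $P_T$ gives successor $0$ the interval $[0,1]$. It gives successor $i\in[n]$ the interval

* $[0,q_i]$ if $T$ contains the literal $x_i$;
* $[q_i,2q_i]$ if $T$ contains $\neg x_i$;
* $[q_i,q_i]$ otherwise.

Write $y_i=v_i-v_0$. The bounds for successor $0$ impose no restriction, so
$$h_{P_T}(v)-q\cdot v=\frac1{2n}\Big(\sum_{x_i\in T}\max(-y_i,0)+\sum_{\neg x_i\in T}\max(y_i,0)\Big).$$
For an assignment $x$, let $O_x$ be the closed orthant containing $(2x_i-1)_i$. The expression in parentheses is the $\ell_1$-distance from $y$ to the union of the $O_x$ with $x$ satisfying $T$. The envelope of the family $(P_T)$ is therefore

$$q\cdot v+\frac1{2n}\operatorname{dist}_1\Big(y,\bigcup_{x\in F}O_x\Big).\tag{6}$$

It depends only on $F$, so the rank is at most $\operatorname{dnf}(\phi)$.

Now let $\mathcal Q$ be any family with envelope (6), and let $Q\in\mathcal Q$ have bounds $l,u$. Since $h_Q(v)\ge q\cdot v$ for all $v$, we have $q\in Q$. Put $J^+=\{i\mid q_i<u_i\}$ and $J^-=\{j\mid q_j>l_j\}$. The feasible directions of $Q$ at $q$ are generated by the vectors $\mathbf 1_i-\mathbf 1_j$ with $i\in J^+$ and $j\in J^-$. Hence

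$$h_Q(v)=q\cdot v\iff v_i\le v_j\ \text{ for all }i\in J^+,\ j\in J^-.\tag{7}$$

We have $0\in J^+$. Otherwise $v=\mathbf 1_0$ would satisfy (7), and (6) would put the all-zero assignment in $F$.

Define a term $T_Q$ as follows. It contains $x_j$ for all $j\in J^-\setminus\{0\}$. If $0\in J^-$, it also contains $\neg x_i$ for all $i\in J^+\setminus\{0\}$.

For an assignment $x$, let $v^x_0=0$ and $v^x_i=2x_i-1$. We claim that $v^x$ satisfies (7) exactly when $x$ satisfies $T_Q$. If (7) holds, the comparisons with coordinate $0$ give the literals of $T_Q$. Conversely, let $x$ satisfy $T_Q$. If $0\notin J^-$, then $v^x$ equals $1$ on $J^-$. If $0\in J^-$, then $v^x\le0$ on $J^+$ and $v^x\ge0$ on $J^-$. In both cases (7) holds.

By (6), we have $x\in F$ exactly when $h_Q(v^x)=q\cdot v^x$ for some $Q\in\mathcal Q$. So the disjunction of the terms $T_Q$ is equivalent to $\phi$, and $|\mathcal Q|\ge\operatorname{dnf}(\phi)$. ∎

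For comparison, we recast the strictly minimal polytopes of [1] as a normal form, using linear programming as in [3].

**Proposition 9.** *Every family has a unique smallest $\sigma$-equivalent family, up to reindexing. For rational bounds it is computable in polynomial time.*

*Proof.* For a polytope $K\subseteq\Delta(X)$, let $\beta(K)$ list $h_K(\mathbf 1_x)$ and $h_K(-\mathbf 1_x)$ for all $x\in X$. For an interval polytope $P$, we have $K\subseteq P$ exactly when $\beta(K)\le\beta(P)$. In particular, $\beta(P)$ determines $P$. Also, $\beta$ commutes with mixtures.

In Definition 2 it suffices to answer each single $P_a$, because the answers can be mixed. So two families are $\sigma$-equivalent exactly when they generate the same polyhedron $\operatorname{conv}\{\beta(P_a)\}+\mathbb R_{\ge0}^{2|X|}$. Every generating set includes the vertices of this polyhedron, and the vertices suffice. They are found by linear programming. ∎

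### 5.3 Membership in $\Sigma_2^p$

It remains to show that a smallest model can be written with few bits.

**Proposition 10.** *Let $Z$ consist of $0$, $1$ and all coordinates of vertices of members of $\mathcal P$. For $*\in\{\forall,\pi\}$, some smallest family $*$-equivalent to $\mathcal P$ has all its bounds in $Z$.*

*Proof.* Let $\mathcal Q$ be a smallest equivalent family.

For $*=\forall$, let $K$ be the common convex hull. Each $Q\in\mathcal Q$ contains a vertex of $K$, since otherwise it could be dropped. Shrink $Q$ to the smallest interval polytope containing the same vertices of $K$. The hull is unchanged. The new bounds lie in $Z$, because each vertex of $K$ is a vertex of a member of $\mathcal P$.

For $*=\pi$, enlarge each $Q$ to a polytope $Q'$ by replacing its lower bounds outside $Z$ with $0$ and its upper bounds outside $Z$ with $1$. The envelope can only increase.

Consider a vector $v$ that gives distinct values to distinct vertices of the members of $\mathcal P\cup\mathcal Q$. Choose $P\in\mathcal P$ and $Q\in\mathcal Q$ attaining the common envelope at $v$. They have the same maximising vertex $p$. So all bounds of $Q$ that are tight at $p$ lie in $Z$, and $Q'$ agrees with $Q$ near $p$. By convexity, $p$ also maximises $v$ over $Q'$. Thus the envelope is unchanged at $v$. Such vectors are dense, so by continuity it is unchanged everywhere. ∎

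*Proof of Theorem 5.* Let $*\in\{\forall,\pi\}$. Each coordinate of a vertex is a bound or $1$ minus a sum of bounds. By Propositions 5 and 10, some optimal model therefore has polynomial size. Guess it, together with a label-respecting equivalence on the union whose classes all meet both models.

We must check that related states have the same function $\max_ah_{P_a}$ (for $*=\forall$) or $\min_ah_{P_a}$ (for $*=\pi$). All support functions become linear once the order of the entries of $v$ is fixed. So a failure has a witness $v$ of polynomial size, and the check is in coNP. This proves membership in $\Sigma_2^p$.

For hardness, give one unlabelled state the family of Proposition 6 or 8. Make its successors absorbing, each with its own proposition. By Proposition 5, the optimum is $\operatorname{dnf}(\phi)$ plus the number of successors.

The same construction with Proposition 7 gives the claim for $f=2$, as vertex cover is NP-hard on triangle-free graphs [13]. Finally, Proposition 9 decides $\sigma$-equivalence and computes $\sigma$-ranks in polynomial time. With partition refinement and Proposition 5, this puts $\mathrm{Min}_\sigma$ in P. ∎

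## 6 Case Study

We revisit the sensor network of [1, Example 1.2], now with $N\ge2$ sensors that are not identical. A state is the set $X\subseteq[N]$ of sensors whose last message was lost, and its label is $|X|$.

The scheduler picks a sensor $i$ and one of two transmission modes. The loss probability lies in $[\ell_i,0.6]$ in the first mode and in $[0.4,1]$ in the second. The numbers $\ell_i\in[0,0.4]$ are pairwise distinct, but may be arbitrarily close. The next state is $X\cup\{i\}$ after a loss and $X\setminus\{i\}$ otherwise. Thus $f=2$.

**Proposition 11.** *The quotient of this model has $N+1$ states under $\sim_\pi$ and $2^N$ states under $\sim_\sigma$.*

*Proof.* When nature favours a loss, the scheduler prefers the smaller upper bound, $0.6$. When nature favours success, the scheduler prefers the larger lower bound, $0.4$. So the two modes of each sensor have the same envelope as the single interval $[0.4,0.6]$. The operator $G$ is therefore that of a network of identical sensors. By Proposition 1, equality of $|X|$ is a $\pi$-bisimulation.

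We show by downward induction on $k=|X|$ that the $\sim_\sigma$-class of $X$ is a singleton. This is clear for $k=N$. Let $X\sim_\sigma Y$ with $k<N$, and let $i\notin X$.

The first mode of sensor $i$ in $X$ must be answered by a mixture in $Y$ that can reach only the class of $X$ and the state $X\cup\{i\}$. Any action of a sensor $j$ can change the status of $j$, and this changes the label. So every sensor $j$ used in the mixture satisfies $j\notin Y$ and $Y\cup\{j\}=X\cup\{i\}$. In particular, $Y\subseteq X\cup\{i\}$.

If $k\le N-2$, two different choices of $i$ give $Y=X$. If $k=N-1$, the mixture uses only the sensor $j$ missing from $Y$, and its loss probability must stay within $[\ell_i,0.6]$. This excludes the second mode and forces $\ell_j\ge\ell_i$. By symmetry $\ell_i=\ell_j$, so $i=j$ and $X=Y$. ∎

By Theorem 1, the $N+1$ classes suffice for PCTL control synthesis, although the bisimulation designed for that task merges no states.

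## 7 Conclusion

Interval MDPs have three different bisimulations. In the competitive setting, $\sim_\pi$ preserves both PCTL semantics and can give an exponentially smaller quotient than $\sim_\sigma$. The price is coNP-completeness and, under ETH, a dependence of $2^{\Theta(f\log f)}$ on the branching. Minimising transitions is polynomial for $\sim_\sigma$ and $\Sigma_2^p$-complete for the other two relations.

Two questions remain open. The first is whether $\mathrm{Min}_\pi$ is NP-hard for constant branching, as $\mathrm{Min}_\forall$ is. The second is how well the ranks can be approximated when the branching is small.
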